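# Failure-Resilient Motion of Point Robots: $k$-Connected Execution of Bounded Steps in $O(\sqrt{N/k})$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot team stays connected after any $\beta$ failures if its communication graph is $k$-vertex-connected, where $k=\beta+1$. A recent planner of Hwang et al. enforces this condition only at the endpoints of each planning cycle, so the team is unprotected while it moves. We ask how much time it costs to enforce it at every instant. We consider $N$ labeled point robots of bounded speed in an obstacle-free plane, with planned steps of at most a constant number of communication ranges. We show that every such step between two $k$-connected formations has a $k$-connected execution of duration $O(\sqrt{N/k})$. The two communication graphs need not share any edge. When steps of one communication range are allowed, the bound is tight for $\beta=0$ and $\beta=1$, and for each fixed $\beta\ge2$ we prove the weaker lower bound $\Omega(\log N/\log\log N)$. If the range can be raised by a factor $1+\delta$ during the motion, time $O(\delta^{-4})$ suffices for all $N$ and $k$.

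## I. Introduction

Teams of robots that track targets or monitor an area work in cycles: they choose new positions, fly there, and plan again. Resilient planners choose these positions so that the team still performs well after losing $\beta$ members [2]. Hwang et al. [1] also require the chosen formation to be $(\beta+1)$-vertex-connected, so that the survivors can keep coordinating. Their algorithm commits one robot at a time. It tests each commitment on a *shadow configuration*, in which the committed robots have jumped to their endpoints and the others have not moved.

Physical robots do not jump, and Assumption 2 of [1] allows the network to break between the endpoints. An adversary can therefore attack during the flight. This raises a question: **if both endpoint formations are $k$-connected and every robot has only a short way to go, how long does it take to get there while remaining $k$-connected?**

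Some execution always exists, since the team can shrink to a point and expand again. Its duration is proportional to the diameter of the formation, which can be of order $N/k$. To be faster, distant parts of the team must move in parallel, and this is unsafe because connectivity is global. Suppose, for example, that the old formation is a ring open at the top and the new one is a ring open at the bottom. Updating the bottom first cuts the team in two. Moreover, a formation may have no redundant robot and no slack in any essential edge.

We make the following contributions, all for point robots with bounded steps in the plane.

- We prove that every step between $k$-connected formations has a $k$-connected execution of duration $O(\sqrt{N/k})$ (Theorem 1). With a range margin $\delta$, the duration drops to $O(\delta^{-4})$ (Theorem 2).
- We show that two such formations can be mixed region by region, in any pattern, with no loss of connectivity. Each region needs reinforcement only at a number of places proportional to its boundary (Lemma 1 and Proposition 2).
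- For steps of one range, we prove a matching $\Omega(\sqrt N)$ bound when $\beta\le1$. For steps of two ranges, it holds even for plans that pass the shadow test (Proposition 1). For every fixed $\beta\ge2$, we show that the duration cannot be bounded independently of $N$ (Theorem 3), but we do not determine its order.

## II. Related Work

Two lines of work are closest to this problem. Table I compares the known time bounds.

**Connectivity maintenance.** Controllers and certificates that preserve connectivity typically protect a selected subgraph or a spectral quantity [3]–[5]. Restoration algorithms optimize the movement needed to reach a $k$-connected formation [6]. Gathering a team without breaking links is classical [7]. We know of no previous worst-case time bound, for transitions between arbitrary $k$-connected formations, that improves on gathering.

**Reconfiguration with bounded stretch.** Demaine et al. [8] rearrange labeled robots on a grid in time proportional to the longest step, without a connectivity requirement. Fekete et al. also preserve ordinary connectivity, for unlabeled [9] and labeled [10] robots, provided that both formations are *scaled*, meaning unions of large filled squares. For unscaled formations, [10] proves an $\Omega(\sqrt N)$ lower bound by exchanging neighbors on a line. Proposition 1 adapts that example, and our relay patches are inspired by the scaffolds of [9], [10]. These grid models forbid collisions and ours does not, so results do not transfer directly between them.

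Our proofs also use Gomory–Hu trees [11], [12], the Beck–Fiala theorem [13], and randomly shifted quadtrees [14]. The local threshold $k/2$ in Lemma 1 was suggested by its role in rounding for edge connectivity [15].

**Table I.** Time to execute steps of bounded length with labeled robots.

| Work | Model | Connectivity in motion | Formations | Time |
|---|---|---|---|---|
| Demaine et al. [8] | grid | none | arbitrary | $O(1)$ |
| Fekete et al. [10] | grid | 1 | scaled | $O(1)$ |
| Fekete et al. [10] | grid | 1 | connected | $\Omega(\sqrt N)$ |
| Gathering | disk graph | $k$ | $k$-connected | $O(N/k)$ |
| **This work** | disk graph | $k$ | $k$-connected | $O(\sqrt{N/k})$, tight for $k\le2$ |
| **This work** | disk graph, margin $\delta$ | $k$ | $k$-connected | $O(\delta^{-4})$ |

## III. Problem Formulation

### A. Communication and Failure Model

A *formation* $F$ assigns a point of $\mathbb R^2$ to each of $N$ robots. Its graph $G(F)$ joins robots at distance at most $r_c$. Put $k=\beta+1$ and assume $N>k$. A formation is *$k$-connected* if its graph remains connected after the deletion of any set of fewer than $k$ robots. A planning cycle starts at $P=(p_i)$ and ends at $Q=(q_i)$.

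### B. Assumptions

**Assumption 1 (Resilient endpoints).** Both $P$ and $Q$ are $k$-connected.

**Assumption 2 (Bounded steps).** For a fixed constant $\Lambda$, every robot satisfies $\|p_i-q_i\|\le\Lambda r_c$. Constants in upper bounds depend only on $\Lambda$.

**Assumption 3 (Point robots).** The robots are centrally controlled points in an obstacle-free plane. They may coincide and may take any detour. Each moves at most $r_c$ per unit of time.

### C. Formal Problem Statement

**Problem 1 (Resilient execution).** Given $0\le\delta\le1$, move every robot $i$ continuously from $p_i$ to $q_i$ so that the formation is $k$-connected at range $(1+\delta)r_c$ at every instant. Let $T_\delta(P,Q)$ be the infimum of the durations of such motions.

The main case is $\delta=0$. If up to $\beta$ robots fail at any times during such a motion, the survivors stay connected by following their schedules. The endpoints are unchanged, so any objective that depends only on them, such as the target coverage in [1], keeps its value.

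### D. The Failure of the Shadow Test

One might hope that a plan with connected shadow configurations can be executed in constant time. It cannot.

**Proposition 1.** *Let $\beta\in\{0,1\}$ and $\Lambda\ge1$. For every large $N$ there are $P,Q$ such that, for all $0\le\delta\le1$,*
$$T_\delta(P,Q)=\Omega\big(\min\{\sqrt N,\,1/\delta\}\big).$$
*If $\Lambda\ge2$, the instance can be chosen so that, for some commitment order, every shadow configuration is 2-connected.*

*Proof.* Set $r_c=1$ and $n=\lfloor(N-1)/4\rfloor$. Put a robot on each integer point of the boundary of $[0,n]^2$. Put the remaining one to four robots at $(\lceil n/3\rceil,n)$. This formation is 2-connected. Obtain $Q$ by exchanging consecutive pairs along the middle third of the top side.

For the second claim, instead number those sites $0,1,2,\dots$ from the multiply occupied one, and use the jumps
$$0\to2,\quad 2\to1,\quad 1\to3,\quad 3\to5,\quad 5\to4,\quad 4\to6,\quad\dots$$
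Each jump is made by a robot that has not yet moved. No site is ever vacated, so all shadows are 2-connected. In both versions, $\Omega(n)$ disjoint pairs start at distance 1 and must reverse their left-to-right order.

Consider a connected motion of duration $T$. Clearly $T\ge1$, and we may assume $T\le n/100$. At any instant, sort the robots in $[n/4,3n/4]\times[n/2,\infty)$ by abscissa. They all come from the top side, so there are at most $n/2+O(T)$ of them. They span a length of at least $n/2-O(T)$, and every gap between consecutive abscissae is $O(T)$. At most one gap exceeds $1+\delta$, since the robots between two such gaps would be cut off. If $s$ gaps are at most $1/2$, then
$$n/2-O(T)\le(1+\delta)\big(n/2+O(T)\big)-s/2+O(T).$$
Hence $s=O(T+\delta n)$.

Each reversing pair spends time at least $1/4$ with abscissae within $1/2$ of each other. During that time, its first member in the sorted order begins one of the $s$ short gaps. Integrating over time gives $n=O(T(T+\delta n))$, which proves the bound. ∎

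## IV. Methodology and Theoretical Analysis

A 1-Lipschitz map of the plane never breaks an edge. We therefore keep the team at the image of a *nominal* formation under such a map. The nominal formation may jump, provided that its image does not. Section IV-B identifies the places that the map must collapse. Sections IV-C and IV-D construct the maps, and Section IV-E schedules them. Throughout, it is enough to keep speeds $O(1)$, since time can be rescaled.

### A. The Algorithm

Rescale lengths so that the range is $r=1/(1+2\Lambda)$. A *tile* is a half-open square of the integer grid that contains some $p_i$. Robot $i$ belongs permanently to the tile containing $p_i$. Two tiles are *adjacent* if their closures touch, and the resulting *tile graph* is connected. If two robots, each at its $P$- or $Q$-position, are within range, then their tiles are equal or adjacent.

For a tile $z$, let $z^+$ consist of $z$ and its adjacent tiles. By Assumption 1, $z^+$ has at least $k+1$ robots. The number $M$ of tiles therefore satisfies
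$$M\le 9N/(k+1).\tag{1}$$
The *box* of a tile is the concentric closed square of side 2. It contains both endpoints of each of the tile's robots. Boxes of adjacent tiles overlap in at least a unit square.

A *region* $R$ is a set of tiles. We write $V(R)$ for its robots and $\partial R$ for its tiles that are adjacent to a tile outside $R$. To *switch* a region is to change its nominal positions from $P$ to $Q$. The algorithm pays for switches with *credit*, which is length removed from the coordinate axes.

**Algorithm 1**

1. *Preparation.* Organize the tiles in a shifted quadtree, and compute the credit needed by each region.
2. *Stage S1 (contract).* Create $O(\sqrt M)$ credit.
3. *Stage S2 (switch).* Starting with all top-level regions, process a batch of regions as follows.
   - Switch the regions whose recursive treatment would be expensive directly, using relay robots.
   - Recurse on the children of the others, in one batch or in two successive batches that reuse the same credit.
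4. *Stage S3 (expand).* Return the credit to zero.

### B. Connectivity and Survivability

Given a set $\Gamma$ of tiles, call two robots *fused* if their tiles lie in the same connected component of $\Gamma$. Write $G+\Gamma$ for a graph $G$ with all fused pairs added as edges. A map $\varphi:\mathbb R^2\to\mathbb R^2$ is *$\Gamma$-admissible* if it is 1-Lipschitz and constant on the box of each tile of $\Gamma$. Such a map sends fused robots to the same point, as long as they are in their boxes.

A *link* is an edge of $G(P)$ or of $G(Q)$.

**Lemma 1 (Guard sets).** *Every region $R$ has a set $\Gamma(R)$ with $\partial R\subseteq\Gamma(R)\subseteq R$ and $|\Gamma(R)|=O(|\partial R|)$ that has the following property. For both $F=P$ and $F=Q$, no set of fewer than $k/2$ other robots separates the ends of a link within $V(R)$ in the graph $G(F)[V(R)]+\Gamma(R)$.*

*Proof.* If $R$ contains all tiles, take $\Gamma(R)=\emptyset$. Otherwise, it suffices to treat one $F$ and take the union of the two resulting sets. Distances in this proof are measured in the tile graph.

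Start with the set $\Gamma$ of tiles of $R$ within distance 8 of $\partial R$. While the property fails, choose a link $u_iv_i$ and a set $X_i$ with $|X_i|<k/2$ that separates its ends in the current graph. Add to $\Gamma$ the ball of radius 8 about the tile of $u_i$.

Since $u_i$ and $v_i$ were not fused, that tile is at distance at least 8 from $\partial R$ and from all earlier centers. In particular, the ball lies in $R$. Each ball has at most $17^2$ tiles, so it suffices to bound the number of steps by $4|\partial R|$.

*Step (i): representatives that avoid the separators.* Let $A_i$ and $B_i$ be the sets of robots reachable from $u_i$ and $v_i$, respectively, by at most two edges of $G(F)-X_i$. The robots reachable from $u_i$ by at most one such edge number at least $k+1-|X_i|$. Their neighborhood in $G(F)$ separates them from $v_i$, so it has at least $k$ robots. Hence
$$|A_i|\ge 2k+1-2|X_i|>k,$$
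and likewise $|B_i|>k$. Both sets lie within distance 3 of the $i$th center. Thus all these sets are pairwise disjoint, no edge of $G(F)$ joins two of them, and none meets $V(\partial R)$.

Choose $a_i\in A_i$ and $b_i\in B_i$ uniformly at random. The expected number of chosen robots in any given $X_i$ is less than $1/2$. Call $i$ *good* if $X_i$ contains none of them, and fix a choice for which at least half of the indices are good.

*Step (ii): few connectivity classes.* Form $H$ from $G(F)[V(R)]$ by adding, for each tile of $\partial R$, an *apex* adjacent to that tile's robots. The *terminals* are the apexes and the robots $a_i,b_i$ with $i$ good. They form an independent set. For a set $S$ of terminals, let $\operatorname{cut}(S)$ be the least number of nonterminals whose deletion separates $S$ from the other terminals.

This function is symmetric and submodular, and it has a Gomory–Hu tree [11], [12]. That is, there is a tree on the terminals in which the bipartition defined by each edge minimizes $\operatorname{cut}$ among the sets separating that edge's ends.

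Call two terminals equivalent if no $S$ with $\operatorname{cut}(S)<k/2$ separates them. Contracting the tree edges of value at least $k/2$ gives a tree on the equivalence classes. A class of degree at most 2 in this tree can be separated from all other terminals by fewer than $k$ robots.

Such a class must contain an apex. Otherwise, after that deletion, the component of one of its robots would contain no apex and hence no robot of $\partial R$. It would then be cut off in $G(F)$ from the robots outside $R$, contrary to Assumption 1. At least half of the nodes of a tree have degree at most 2, so there are at most $2|\partial R|$ classes.

*Step (iii): counting.* For good $i$, add to $H$ the pairs fused just before step $i$, and delete $X_i$. Let $S_i$ be the set of terminals in the component of $a_i$. The neighbors of an apex are pairwise fused, so apexes create no new connections between robots. Hence $b_i\notin S_i$. Also $\operatorname{cut}(S_i)<k/2$, so $S_i$ is a union of classes.

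For good $l<i$, the robots $a_l,b_l$ are already fused, so $S_i$ does not separate them. The good pairs $a_ib_i$ therefore form a forest on the classes: on a cycle, the pair of largest index $i$ would be the only one crossing $S_i$. There are thus at most $2|\partial R|$ good indices. ∎

Let $\Pi$ be a partition of the tiles into regions. A *hybrid over $\Pi$* is a formation that agrees on each region with either $P$ or $Q$. It is *guarded by* $\Gamma$ if $\Gamma\supseteq\Gamma(R)$ for every $R\in\Pi$.

**Proposition 2 (Guarded hybrids).** *If a hybrid $F$ is guarded by $\Gamma$, then $G(F)+\Gamma$ is $k$-connected. Consequently, $\varphi\circ F$ is $k$-connected for every $\Gamma$-admissible $\varphi$.*

*Proof.* Delete a set $X$ of fewer than $k$ robots. There is a region $R_0$ such that every other region loses fewer than $k/2$ robots. By symmetry, assume that $F=P$ on $R_0$. Consider an edge of the connected graph $G(P)-X$.

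- If it lies inside $R_0$, it is an edge of $G(F)$.
- If it joins two regions, its ends lie in adjacent boundary tiles and are fused.
- If it lies inside another region, its ends remain connected by Lemma 1.

Hence $(G(F)+\Gamma)-X$ is connected. ∎

### C. Switching with Relays

We next switch regions in a time that does not depend on their size, using maps that stretch the plane slightly.

Let $n_0=O(1)$ bound the number of points of $(r/2)\mathbb Z^2$ in a closed square of side 4. If the tile graph has diameter less than $6n_0$, gathering solves Problem 1 in constant time. We assume from now on that its diameter is at least $6n_0$.

**Lemma 2 (Direct switching).** *For every region $R$ and $0<\delta\le1$, there is a set $\Gamma_\delta(R)$ with $\Gamma(R)\subseteq\Gamma_\delta(R)\subseteq R$ and $|\Gamma_\delta(R)|=O(|\partial R|)$ such that the following holds.*

*Let $F$ be a hybrid over $\Pi$ guarded by $\Gamma$. Let $W$ be a union of regions $R\in\Pi$ on which $F=P$ and for which $\Gamma_\delta(R)\subseteq\Gamma$. Let $F'$ result from switching $W$. Then there are formations $F_t$ and maps $\chi_t$, passing from $(F,\mathrm{id})$ to $(F',\mathrm{id})$ in time $O(\delta^{-4})$, with these properties.*

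*(a) Each $\chi_t$ is $(1+\delta)$-Lipschitz. There is a compact set $U$, within distance $O(\delta^{-3})$ of $W$, such that each $\chi_t$ maps $U$ into itself and fixes all other points.*

*(b) Every point $\chi_t(x)$, and every robot of $\chi_t\circ F_t$, moves continuously at speed $O(1)$.*

*(c) Whenever $\varphi\circ\chi_t$ is $\Gamma$-admissible, $\varphi\circ\chi_t\circ F_t$ is $k$-connected.*

*Proof.* We cut the regions into small blocks and use borrowed robots to stand in for most of the blocks' guard sets.

*Step (i): pinches.* The *pinch* of radius $b$ about a point is the radial map that changes distance $\varrho$ from that point to
$$\min\{\varrho,\ (1+\delta/3)(\varrho-b)_+\}.$$
It collapses the disk of radius $b$ and moves no point by more than $b$. It maps its *support*, the closed disk of radius $b(1+3/\delta)$, into itself and fixes everything else. Pinches with disjoint supports combine into a $(1+\delta/3)$-Lipschitz map, so a composition of two such layers is $(1+\delta)$-Lipschitz. Changing the radii at unit rate moves points at speed $O(1)$.

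*Step (ii): patches and depots.* A *patch* at a tile $z$ consists of $k$ robots on each point of $(r/2)\mathbb Z^2$ in the square of side 4 concentric with $z$. We call these points its *sites*. The square contains the boxes of all tiles of $z^+$.

A *depot* is a ball of radius $3n_0+2$ in the tile graph. Along a shortest path of length $3n_0$ from its center, the sets $z^+$ of every third tile are disjoint. So the concentric ball of radius $3n_0+1$ has at least $(n_0+1)(k+1)$ robots. Declare $n_0k$ of them *spare*. They suffice for one patch, and the depot keeps at least $k+1$ other robots. In any hybrid, all neighbors of a spare robot belong to its depot.

Center depots at a maximal set of tiles of $W$ with pairwise Euclidean distance at least $s=C_1/\delta$. For a large enough constant $C_1$, pinches of constant radius with disjoint supports collapse all boxes of each depot. These pinches form the *inner layer*.

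*Step (iii): blocks.* Put $\lambda=\lceil C_2s^2\rceil$ and fix a grid of $\lambda\times\lambda$ squares. For a region $R$ and each grid square $S$ that meets it, consider the enlargements of $S$ by $0,1,\dots,\lambda-1$ unit layers. A tile touches the boundary of at most two of them. Choose the enlargement $\widehat S$ whose boundary touches the fewest tiles of $R$. Order these squares, and assign each tile of $R$ to the first one containing it. This partitions $R$ into *blocks* of diameter $O(\lambda)$.

If two adjacent tiles lie in different blocks, both touch the boundary of the earlier of the two squares. Thus a block $B$ has $O(n_B/\lambda)$ tiles adjacent to other blocks of $R$. Here $n_B$ counts the tiles of $R$ within a suitable distance $O(\lambda)$ of $B$.

Call $B$ *peripheral* if at least half of $\partial B$ lies in $\partial R$. Define $\Gamma_\delta(R)$ as the union of $\Gamma(R)$ and the sets $\Gamma(B)$ of its peripheral blocks. Its size is $O(|\partial R|)$. Every other block satisfies $|\Gamma(B)|=O(n_B/\lambda)$. For each of those blocks in $W$, we request a patch at every tile of $\Gamma(B)$.

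Spread each request evenly over the $n_B$ nearby tiles. A tile receives a total of $O(1/\lambda)$, because only $O(1)$ blocks of its own region are nearby. Pass this amount to a depot center within distance $s$. Each depot receives $O(s^2/\lambda)$, which is at most 1 if $C_2$ is large. By integrality of bipartite matching, every request can be assigned its own depot within distance $O(\lambda)$.

*Step (iv): the motion.* Grow the inner layer, perform the following three phases, and then shrink it again.

1. Move spare robots to all requested patches. We call these robots *relays* while they are there.
2. Switch each block, leaving the relays in place.
3. Return the relays, patch by patch, to their positions in $F'$.

Each operation on a patch or block changes nominal positions within a set of diameter $O(\lambda)$. To perform it, grow an *outer* pinch of radius $O(\lambda)$ that collapses the image of this set under the inner layer. Change the nominal positions, which moves no actual robot, and shrink the pinch.

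Assign each operation to a grid square that it meets. One outer pinch serves all operations of a phase that are assigned to the same square. Color the grid squares periodically with $O(\delta^{-2})$ colors so that pinches of equal color have disjoint supports, and process one color at a time. The total time is $O(\lambda\delta^{-2})=O(\delta^{-4})$.

Let $\chi_t$ be the inner layer followed by the outer layer, and let $U$ be the union of all supports. Properties (a) and (b) follow.

*Step (v): connectivity.* While the inner layer grows or shrinks, (c) follows from Proposition 2.

At any other time, let $F^\circ$ be the hybrid obtained by putting each relay at the $P$- or $Q$-position currently prescribed for its own tile. Let $\Gamma^\circ$ be the union of $\Gamma$, the depots, and the sets $z^+$ of the patches now present. Then $\Gamma^\circ$ guards $F^\circ$, over $\Pi$ in phases 1 and 3, and over the partition refined into blocks in phase 2. So $G(F^\circ)+\Gamma^\circ$ is $k$-connected.

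Delete a set $X$ of fewer than $k$ robots. In $G(F^\circ)+\Gamma^\circ$, the neighbors of a relay form a clique. A shortest path avoiding $X$ between two other robots therefore uses no relay. Each of its edges is either present in the actual formation or joins a fused pair. It remains to connect fused survivors, and to attach the surviving relays, in the actual formation.

Every site retains a relay. Hence the survivors of a patch at $z$ are connected, and each surviving non-relay robot of $z^+$ is adjacent to one of them. If the sets $z^+$ of two patches overlap or are adjacent, the patches share a site. Each component of the union of $\Gamma$ and the depots is mapped to a single point. If $z^+$ overlaps or is adjacent to such a component, the patch has a site that is mapped to that point.

It follows that, within a component of $\Gamma^\circ$, all surviving non-relay robots and the survivors of all its patches are connected. Finally, a component with a patch at $z$ has a surviving non-relay robot. Indeed, either $z^+$ has lent none of its at least $k+1$ robots, or it meets a depot, which keeps at least $k+1$. This proves (c). ∎

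### D. Credit

To cancel the stretch of Lemma 2 and to collapse guard sets, we shorten the coordinate axes. A *credit* $\nu=(\nu_1,\nu_2)$ is a pair of finite measures, one on each axis, with total mass $|\nu|$. Define
$$\varphi_\nu(x_1,x_2)=(\psi_1(x_1),\psi_2(x_2)),\qquad \psi_i(x)=\sup_{y\le x}\big(y-\nu_i(-\infty,y)\big).$$
Zero credit gives the identity map.

**Lemma 3 (Properties of credit).**

*(a) The map $\varphi_\nu$ is 1-Lipschitz.*

*(b) An atom of mass $m$ at $x$ makes $\psi_i$ constant on $[x,x+m]$. If $\nu_i$ dominates $\delta$ times Lebesgue measure on an interval, where $\delta\le1$, then $\psi_i$ is $(1-\delta)$-Lipschitz there.*

*(c) The function $\psi_i$ changes by at most $h$ if the distribution function of $\nu_i$ changes by at most $h$. The same holds if any amount of mass is moved by distances of at most $h$.*

*Proof.* For $x<x'$, the definition gives
$$0\le\psi_i(x')-\psi_i(x)\le\sup_{x\le y\le x'}\big(y-x-\nu_i[x,y)\big).$$
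This proves (a) and (b). The first claim of (c) is immediate. For the second, the new measure satisfies $\nu_i'(-\infty,y-h)\le\nu_i(-\infty,y)$. Testing the supremum at $y-h$ gives $\psi_i'\ge\psi_i-h$, and the reverse bound follows by symmetry. ∎

In particular, if the distribution functions of two credits differ by at most $h$, linear interpolation passes between them in time $h$ at speed $O(1)$. Any credit dominated by both remains present throughout.

### E. Main Theorem

For $j\ge0$, put
$$\delta_j=2^{-j/5},\qquad \varepsilon_j=2^{-j/20},\qquad \tau_j=2^{\lfloor 9j/10\rfloor}.$$
For $j\ge1$, let $\alpha_j=\tau_j/\tau_{j-1}\in\{1,2\}$. Let $J$ be the least index with $\tau_J\ge\sqrt M$.

Shift the dyadic grids by a common uniform vector in $\{0,\dots,2^J-1\}^2$. A *level-$j$ region* is the nonempty set of tiles in a square of side $2^j$. Let $b_j$ be the sum of $|\partial R|$ over the level-$j$ regions. A boundary tile lies in the outer layer of its square, so $\mathbb E\,b_j\le4M/2^j$. We can therefore fix a shift with
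$$\sum_{j=0}^J\tau_jb_j=O(M).\tag{2}$$

We attach three credits to each level-$j$ region $R$.

- The *guard credit* $g(R)$ has, for each tile of $\Gamma_{\delta_j}(R)$ with center $(x_1,x_2)$, an atom of mass 6 at $x_i-3$ on each axis $i$. These atoms collapse the square of side 6 about that center. We have $|g(R)|=O(|\partial R|)$.
- The *direct credit* $d(R)$ has density $\delta_j$ on both projections of the square of $R$, dilated by a fixed factor. Choose the factor so that the interior of the dilated square contains the neighborhood of $R$ that occurs in Lemma 2(a). This is possible because $\delta_j^{-3}\le2^j$. The mass of $d(R)$ is $c_j=C\,2^{4j/5}$ for a constant $C$.
- The *working credit* $\mu(R)$ is defined recursively. For $j\ge1$, let
$$\mu'(R)=\sum_{R'\text{ child of }R}\Big(g(R')+\frac{1+\varepsilon_j}{\alpha_j}\,\mu(R')\Big).\tag{3}$$
If $j=0$ or $|\mu'(R)|\ge c_j$, call $R$ *direct* and set $\mu(R)=d(R)$. Otherwise set $\mu(R)=\mu'(R)$.

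Thus $|\mu(R)|\le c_j$, and $|\mu(R)|\le|\mu'(R)|$ when $j\ge1$.

**Lemma 4 (Switching a batch).** *Let $F$ be a hybrid over a partition $\Pi$ into dyadic regions. Let $\mathcal S\subseteq\Pi$ consist of level-$j$ regions on which $F=P$, and let $F'$ result from switching them. If*
$$\nu\ge\sum_{R\in\Pi}g(R)+\sum_{R\in\mathcal S}\mu(R),$$
*then there is a $k$-connected motion from $\varphi_\nu\circ F$ to $\varphi_\nu\circ F'$ of duration $O(\tau_j)$.*

*Proof.* We show by induction that a duration $t_j$ suffices, where $t_0=O(1)$ and
$$t_j\le\alpha_jt_{j-1}+O(c_j/\varepsilon_j).\tag{4}$$
Dividing by $\tau_j$ gives $t_j/\tau_j\le t_{j-1}/\tau_{j-1}+O(2^{-j/20})$, and hence $t_j=O(\tau_j)$.

*Step (i): direct regions.* Apply Lemma 2 with $\delta=\delta_j$ to the union of the direct regions in $\mathcal S$. Take $\Gamma$ to be the set of tiles represented in $\sum_{R\in\Pi}g(R)$. During the motion, let the two atoms of each such tile follow the image of its center under $\chi_t$. Call the resulting credit $\nu_t$, and place the team at $\varphi_{\nu_t}\circ\chi_t\circ F_t$. By Lemmas 2(b) and 3(c), all speeds are $O(1)$.

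The image of a box under $\chi_t$ lies within distance $2\sqrt2<3$ of the image of its center. So $\varphi_{\nu_t}\circ\chi_t$ is constant on each box of $\Gamma$. Near a point of $U$, the direct credits bound its Lipschitz constant by $(1-\delta_j)(1+\delta_j)\le1$. Near any other point, $\chi_t$ is the identity.

The composition is therefore $\Gamma$-admissible, and Lemma 2(c) applies. This step takes time $O(\delta_j^{-4})=O(c_j)$ and ends with credit $\nu$. It also settles the case $j=0$.

*Step (ii): the remaining regions.* Replace these regions by their children, obtaining a partition $\Pi'$. Let $\mathcal S'$ be the set of children, and put $\sigma=\sum_{R'\in\mathcal S'}\mu(R')$. By (3),
$$\nu\ge\sum_{R\in\Pi'}g(R)+\frac{1+\varepsilon_j}{\alpha_j}\,\sigma.$$
If $\alpha_j=1$, apply the induction hypothesis to $\mathcal S'$.

Suppose that $\alpha_j=2$. On each axis, cut $\sigma$ from left to right into *windows* $\sigma_w$ of mass $2c_j/\varepsilon_j$, splitting atoms where necessary. The last window on each axis may be lighter. Split each $\mu(R')$ correspondingly, sharing split atoms proportionally. Its vector of window masses has $\ell_1$-norm at most $c_j$.

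The Beck–Fiala theorem [13] states that vectors of $\ell_1$-norm at most $c$ can be signed so that their sum has $\ell_\infty$-norm at most $2c$. Hence $\mathcal S'$ splits into two batches, each with working credit of mass at most $|\sigma_w|/2+c_j$ in every window $w$. For a full window, this bound equals $(1+\varepsilon_j)|\sigma_w|/2$.

For each batch, modify $\nu$ as follows. In every window, replace $(1+\varepsilon_j)\sigma_w/2$ by the batch's working credit in that window. If this lowers the mass, add a multiple of $\sigma_w$ to restore it. Every window keeps its mass, except that the last on each axis may gain at most $c_j$.

For any $x$, at most one window on an axis has mass in both $(-\infty,x)$ and $[x,\infty)$. The distribution functions therefore change by only $O(c_j/\varepsilon_j)$.

Interpolate to the first modified credit and switch the first batch by induction. Do the same for the second batch, and then return to $\nu$. The guard credits of $\Pi'$ are present throughout these three interpolations, so Proposition 2 gives $k$-connectivity. This proves (4). ∎

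**Theorem 1 (Resilient execution).** *Under Assumptions 1–3, for every $k\ge1$,*
$$T_0(P,Q)=O\big(\sqrt{N/k}\big).$$

*Proof.* Let $m_j$ be the total mass of the working credits at level $j$. Then $m_0=O(M)$, and (3) gives
$$\tau_jm_j\le(1+\varepsilon_j)\,\tau_{j-1}m_{j-1}+O(\tau_{j-1}b_{j-1}).$$
The product $\prod_j(1+\varepsilon_j)$ converges, so (2) yields $\tau_Jm_J=O(M)$. Let $\nu$ be the sum of $g(R)+\mu(R)$ over the level-$J$ regions. Then
$$|\nu|=O(b_J+m_J)=O(M/\tau_J)=O(\sqrt M).$$

Stage S1 raises the credit from zero to $\nu$ in time $O(\sqrt M)$. During this stage the team is a 1-Lipschitz image of $P$, so it is $k$-connected. Stage S2 applies Lemma 4 to all level-$J$ regions and reaches $\varphi_\nu\circ Q$ in time $O(\tau_J)=O(\sqrt M)$. Stage S3 lowers the credit to zero in time $O(\sqrt M)$, passing through 1-Lipschitz images of $Q$. The theorem follows from (1). ∎

**Theorem 2 (Execution with a range margin).** *Under Assumptions 1–3, for every $0<\delta\le1$, we have $T_\delta(P,Q)=O(\delta^{-4})$, independently of $N$ and $k$.*

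*Proof.* Apply Lemma 2 to the single region containing all tiles. Its boundary is empty, so we may take $\Gamma=\emptyset$. With $\varphi(x)=x/(1+\delta)$, part (c) says that $\chi_t\circ F_t$ is $k$-connected at range $(1+\delta)r$. ∎

**Remark 1 (Bounded arenas).** Both theorems hold in any closed convex arena containing $P$ and $Q$, including the square used in [1]. Compose the motion with the nearest-point projection onto the arena, which is 1-Lipschitz.

## V. Worst-Case Instances for Larger Attack Budgets

Proposition 1 shows that Theorem 1 is tight for $k\le2$. Its ring of single robots is not 3-connected, so larger budgets need a different example. We use a lattice that is rigid under the connectivity constraint.

**Theorem 3.** *Fix $\beta\ge2$ and $\Lambda\ge1$. For every large $N$, there are $P,Q$ satisfying Assumptions 1 and 2 with $T_0(P,Q)=\Omega(\log N/\log\log N)$. The constant depends on $\beta$.*

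*Proof.* Set $r_c=1$. Constants in this proof may depend on $k$.

*Step (i): the formation.* Put
$$m=\lfloor(k-3)/2\rfloor,\qquad w=1/(m+2/3),\qquad h=\sqrt{1-w^2/4}.$$
Note that $2h>1$. Arrange robots in horizontal rows with spacing $w$, so that each has $2m$ neighbors in its own row. Consecutive rows are either *staggered*, with offset $w/2$ and vertical gap $h$, or *aligned*, with no offset and gap 1. Use only staggered pairs if $k$ is even, and alternate the two types if $k$ is odd.

Every robot now has exactly $k$ neighbors. Distances between non-neighbors exceed 1 by at least a positive constant. The edges between rows, which we call *cables*, have length exactly 1. Robots at distance $d$ are joined by a path of $O(d+1)$ cables. Give slanted cables weight $\omega_e=1$ and vertical cables weight $\omega_e=2h$. The weighted cable vectors leaving any robot then sum to zero.

Keep the robots in an $n\times n$ square. Add a *frame* with $k$ robots at each point of $\frac12\mathbb Z^2$ within distance 2 of the square's boundary. Choose $n=\Theta(\sqrt N)$, and put any remaining robots on frame points.

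Each lattice robot has $k$ otherwise disjoint paths that end next to the frame. In each horizontal direction, start at its $m$ neighbors and advance in steps of $mw$. In each vertical direction, follow its one or two cables, continuing always leftmost on one path and always rightmost on the other. The frame remains connected after $k-1$ deletions, so this formation $P$ is $k$-connected. Obtain $Q$ by exchanging the ends of each cable in a matching of $\Omega(n^2)$ cables.

*Step (ii): deformation spreads slowly.* Consider a $k$-connected motion of duration $T$, where we may assume $1\le T\le\log n$. Write $e(t)$ for the vector of a cable at time $t$. Fix a large constant $C$ and a small constant $\eta>0$. Call a cable *bent* if $\|e(t)-e(0)\|>\eta/T$, and let $B(t)$ count the bent cables.

Call a robot *inner* if it starts farther than $CT$ from the frame, and a cable inner if both its ends are. Only $O(nT)$ cables are not inner.

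Suppose that, at time $t$, no cable starting within distance $CT$ of an inner robot $u$ is bent. Any robot that ever comes within range of $u$ starts within distance $3T$, so it is joined to $u$ by $O(T)$ of these cables. Its position relative to $u$ is therefore within $O(\eta)$ of the initial value throughout $[t,t+\eta]$. For small $\eta$, robot $u$ acquires no new neighbor in this interval. Since its degree is at least $k$, it keeps all its original neighbors.

Consequently, at any time $t'\in[t,t+\eta]$, all but $O(T^2B(t))$ inner cables have length at most 1. Each cable of length at most 1 satisfies
$$1-\langle e(t'),e(0)\rangle\ge\tfrac12\|e(t')-e(0)\|^2.$$
For the exceptional cables, the left side is at least $-2T$. On the other hand,
$$\sum_{e\text{ inner}}\omega_e\big(1-\langle e(t'),e(0)\rangle\big)=O(nT).$$
Indeed, this sum is linear in the robots' displacements. The coefficient vanishes at every robot whose cables are all inner, and only $O(n)$ other robots occur.

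Combining these estimates gives
$$B(t')\le O(T^5)\,\big(B(t)+n\big).$$
We have $B(0)=0$. We also have $B(T)=\Omega(n^2)$, because every exchanged cable is reversed. Iterating $\lceil T/\eta\rceil$ times gives $(2T)^{O(T)}\ge n$, which proves the theorem. ∎

## VI. Conclusion and Future Work

For point robots with bounded steps, the endpoint-only assumption of [1] can be removed at the cost of a flight time of $O(\sqrt{N/(\beta+1)})$. Once steps of one communication range are allowed, this order is optimal for $\beta\le1$, and some growth with $N$ is unavoidable for every fixed $\beta$. Any fixed margin in communication range removes the dependence on team size.

Several questions remain. For $\beta\ge2$, the gap between Theorems 1 and 3 is large. For $\beta\le1$, the optimal dependence on the margin lies between $\delta^{-1}$ and $\delta^{-4}$. Finally, the construction is centralized, has large constants, and lets robots coincide. A distributed version with positive clearance would be needed for use on hardware.

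## References

[1] Y. Hwang, H. Kim, E. Novoseller, G. Shi, and G. S. Sukhatme, "Failure-resilient multi-robot coordination with $k$-connectivity constrained submodular maximization," arXiv:2610.13049, 2026.

[2] L. Zhou, V. Tzoumas, G. J. Pappas, and P. Tokekar, "Resilient active target tracking with multiple robots," *IEEE Robotics and Automation Letters*, vol. 4, no. 1, 2019.

[3] M. M. Zavlanos, M. B. Egerstedt, and G. J. Pappas, "Graph-theoretic connectivity control of mobile robot networks," *Proceedings of the IEEE*, vol. 99, no. 9, 2011.

[4] W. Luo and K. Sycara, "Minimum $k$-connectivity maintenance for robust multi-robot systems," in *Proc. IROS*, 2019.

[5] Y. Purswani, S. Agarwal, and A. Tiwari, "Safety and connectivity certificates for finite-time formation transitions," arXiv:2611.13927, 2026.

[6] G. Shi, M. Ishat-E-Rabban, G. Bonner, and P. Tokekar, "Fast $k$-connectivity restoration in multi-robot systems for robust communication maintenance: Algorithmic and learning-based solutions," *Autonomous Robots*, vol. 49, art. 34, 2025.

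[7] H. Ando, Y. Oasa, I. Suzuki, and M. Yamashita, "Distributed memoryless point convergence algorithm for mobile robots with limited visibility," *IEEE Transactions on Robotics and Automation*, vol. 15, no. 5, 1999.

[8] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," *SIAM Journal on Computing*, vol. 48, no. 6, 2019.

[9] S. P. Fekete, P. Keldenich, R. Kosfeld, C. Rieck, and C. Scheffer, "Connected coordinated motion planning with bounded stretch," arXiv:2109.12381, 2021.

[10] S. P. Fekete, P. Kramer, C. Rieck, C. Scheffer, and A. Schmidt, "Efficiently reconfiguring a connected swarm of labeled robots," in *Proc. ISAAC*, 2022; arXiv:2209.11028.

[11] R. E. Gomory and T. C. Hu, "Multi-terminal network flows," *Journal of the SIAM*, vol. 9, no. 4, 1961.

[12] C. Chekuri, T. Rukkanchanunt, and C. Xu, "On element-connectivity preserving graph simplification," in *Proc. ESA*, 2015.

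[13] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Applied Mathematics*, vol. 3, no. 1, 1981.

[14] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *Journal of the ACM*, vol. 45, no. 5, 1998.

[15] D. E. Hershkowitz, N. Klein, and R. Zenklusen, "Ghost value augmentation for $k$-edge-connectivity," in *Proc. STOC*, 2024.
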